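\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algpseudocode}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\smod}{\mathrm{mod}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\begin{frontmatter}

\title{Error Analysis of a Centered Ozaki-II Scheme:\\ From $k^{3/2}$ to $k^{3/4}$ with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The accurate mode of the Ozaki-II scheme emulates a high-precision matrix product by $N+1$ INT8 products, where $N$ is the number of moduli.
For inner dimension $k$ and modulus product $\PP$, the error bound of Uchino, Ozaki, and Imamura has a leading term of order $k^{3/2}\PP^{-1/2}$, relative to the largest entries of the row and the column.
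We lower this order to $k^{3/4}\PP^{-1/2}$ with a randomized variant that also uses $N+1$ INT8 products.
The variant rounds stochastically and centers the range of the Chinese remainder reconstruction at an INT8 prediction of the result.
If $\PP\ge 2^{14}k$ and the output neither overflows nor underflows, the bound holds for each entry of each product with probability $1-\delta$, with a constant proportional to $\log^{3/4}(4/\delta)$.
For the unmodified scheme, we multiply the leading term of the known bound by $0.50002$ and show that $0.4999$ is impossible in FP64.
Finally, within a class of schemes that convert two real operands separately, we prove that the exponent $3/4$ is optimal and that deterministic schemes cannot improve on $3/2$.
\end{abstract}

\begin{keyword}
error analysis \sep matrix multiplication \sep emulation \sep stochastic rounding
\MSC 65G50 \sep \MSC 68W20
\end{keyword}

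\end{frontmatter}

%====================
\section{Introduction}
%====================

\subsection{Introduction}

Current accelerators multiply 8-bit integer matrices much faster than FP64 matrices, so it can pay to assemble one floating-point product from several integer products.
The Ozaki-II scheme~\cite{os2} does this with the Chinese Remainder Theorem (CRT).
Each modulus costs one INT8 product, and an error bound tells us how many moduli a given accuracy requires.
Uchino, Ozaki, and Imamura~\cite[Theorem~2]{uoi} proved such a bound for the accurate mode of the scheme.
It grows like $k^{3/2}$ in the inner dimension $k$.
A factor $k$ comes from adding $k$ truncation errors.
A further factor $k^{1/2}$ arises because the whole inner product has to fit into the range of the CRT.

In this work, we replace both factors by their square roots, with high probability and without another INT8 product.
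Stochastic rounding reduces the first factor.
To reduce the second, we use the auxiliary product of the accurate mode to predict the result, so that only the prediction error has to fit into the range.
When the product of the moduli is at least $2^{14}k$, this gives growth $k^{3/4}$ for arbitrary inputs (Theorem~\ref{thm:main}).
An optional orthogonal transformation gives a corresponding bound in Euclidean norms (Theorem~\ref{thm:mix}).
Two further results show why the algorithm has to change.
Theorem~\ref{thm:sharp} halves the leading term for the unmodified scheme and shows that the new constant is essentially attained in FP64.
Theorem~\ref{thm:lower} shows that, among CRT schemes that convert two real operands separately, the best exponent is $3/4$ with randomization and $3/2$ without it.

\subsection{Notation}

The working format $\mathbb{F}$ is FP32 or FP64, and its unit roundoff $u$ is $u_{32}=2^{-24}$ or $u_{64}=2^{-53}$.
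Rounding to nearest in $\mathbb{F}$ is written $\mathrm{fl}$.
Throughout, we assume that no floating-point overflow or underflow occurs.
The inputs $A$ and $B$ have sizes $m\times k$ and $k\times n$.
We write $a_i^T$ for the $i$th row of $A$ and $b_j$ for the $j$th column of $B$, and assume that these vectors are nonzero.
Rows of other left factors and columns of other right factors are named in the same way.
Scalar functions act entrywise.

For integers $x$ and $p\ge2$, $\smod(x,p)$ is the integer in $[-p/2,p/2)$ congruent to $x$.
Rounding toward zero is written $\mathrm{trunc}$.
Stochastic rounding is
\[
\sr(x):=\lfloor x+U\rfloor ,
\]
where $U$ is uniform on $[0,1)$ and is drawn independently for each entry and each call.
Thus $\sr(x)\in\{\lfloor x\rfloor,\lceil x\rceil\}$, $\mathbb{E}\,\sr(x)=x$, and $|\sr(x)|\le\lceil|x|\rceil$.
In our error bounds the input is fixed, and probabilities refer to the random choices of the algorithm.
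If a parameter $\lambda$ equals $\infty$, we put $e^{-2\lambda^2}=0$ and omit the argument containing $\lambda$ from a minimum.

%====================
\section{Related Work}
%====================

\subsection{Long-Multiplication-Based Methods}

The Ozaki-I scheme~\cite{os1} splits each operand into slices and multiplies pairs of slices.
It has been implemented on INT8 engines~\cite{ootomo}, and the integer version is analyzed in~\cite{abdelfattah}.
The number of products is quadratic in the number of slices.
These methods are outside the scope of our upper and lower bounds.

\subsection{CRT-Based Methods}
\label{sec:old}

Let $p_1,\dots,p_N\in\{2,\dots,256\}$ be pairwise coprime, let $\PP:=\prod_\ell p_\ell$, and let $q_\ell$ be an inverse of $\PP/p_\ell$ modulo $p_\ell$.
For integer matrices $A'$ and $B'$, the CRT gives
\begin{equation}\label{eq:crt}
C':=\sum_{\ell=1}^N\frac{\PP}{p_\ell}q_\ell\,\smod(A',p_\ell)\,\smod(B',p_\ell)\equiv A'B'\pmod{\PP}.
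\end{equation}

We refer to the algorithm analyzed in~\cite{uoi} as OS-II.
It assumes $k\le2^{17}$ and $2\le N\le49$, and takes the first $N$ terms of a fixed list of moduli $256,255,253,251,247,241,\dots$.
With $\alpha_i:=\lfloor\log_2\|a_i\|_\infty\rfloor$ and $\beta_j:=\lfloor\log_2\|b_j\|_\infty\rfloor$, it forms one auxiliary INT8 product
\[
\bar C:=\bar A\bar B,\qquad
\bar A:=\lceil\diag(2^{5-\alpha})|A|\rceil,\qquad
\bar B:=\lceil|B|\diag(2^{5-\beta})\rceil .
\]
Put $e'_i:=\log_2\max_j\bar c_{ij}$ and $f'_j:=\log_2\max_i\bar c_{ij}$.
Whenever we discuss OS-II, these numbers are assumed finite; they then lie in $[0,29]$.
The row exponents are
\begin{equation}\label{eq:oldmu}
\mu_i:=5-\alpha_i+\lfloor\nabla(z_i)\rfloor,\qquad
z_i:=\nabla\Bigl(\frac{\log_2(\PP-1)-1}{2}\Bigr)
+\nabla\Bigl(\frac{-1/2}{1-4u_{32}}\Bigr)\,\mathrm{log2f}\bigl(\Delta(2^{e'_i})\bigr),
\end{equation}
and the column exponents $\nu_j$ are defined from $\beta_j$ and $f'_j$ in the same way.
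Here $\nabla$ and $\Delta$ round down and up to FP32, and the computed logarithm $\mathrm{log2f}$ is assumed, as in~\cite{uoi}, to have relative error at most $4u_{32}$.
OS-II sets $A':=\mathrm{trunc}(\diag(2^\mu)A)$ and $B':=\mathrm{trunc}(B\,\diag(2^\nu))$.
From the $N$ residue products in~\eqref{eq:crt}, it computes a floating-point approximation $C''$ of $\smod(C',\PP)$, and it returns $C:=\diag(2^{-\mu})C''\diag(2^{-\nu})$.

Let $\rho:=\sum_\ell\lfloor p_\ell/2\rfloor$.
By~\cite[Lemma~5]{uoi}, $|A'B'-C''|\le R$, where
\[
R_{ij}:=\begin{cases}
(1+u_{32})(N+2)u_{64}\rho\PP+u_{32}|A'B'|_{ij}&\text{for FP32},\\
(1+3u_{64})2^{1+\lceil\log_2\rho\rceil}(N+2)u_{64}^2\rho\PP+3u_{64}|A'B'|_{ij}&\text{for FP64}.
\end{cases}
\]
Define
\[
w_i:=\frac{2^{\alpha_i+e'_i/2}}{\sqrt{32(\PP-1)}},\qquad
w'_j:=\frac{2^{\beta_j+f'_j/2}}{\sqrt{32(\PP-1)}},\qquad
T_{ij}:=w'_j\|a_i\|_1+w_i\|b_j\|_1 .
\]
Written entrywise, the main theorem of~\cite{uoi} is
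\begin{equation}\label{eq:old}
|AB-C|_{ij}\le T_{ij}+(k+R_{ij})\,w_iw'_j .
\end{equation}
If all input entries lie in $[1,2)$, then $\bar c_{ij}\ge2^{10}k$, and hence $T_{ij}\ge 11.3\,k^{3/2}\PP^{-1/2}$.

Several later papers refine the choice of parameters.
Kawakami and Takahashi~\cite{kt} give a scaling based on the Cauchy--Schwarz inequality that needs no auxiliary product.
Brower, Caday, and Gunnels~\cite{bcg} choose the fixed-point length so as to match floating-point error bounds.
They also show that, on a given grid, the standard deviation of the error is $O(\sqrt k)$ if the conversion errors are modeled as independent and uniform.
Carson and Ma~\cite{cm} minimize $N$ subject to accuracy and range constraints.
Their work is the closest to ours, because one of their strategies uses a signed low-precision product.
That product serves to bound $|A'B'|$, which saves range when there is cancellation.
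In all three papers, the range of the CRT is centered at zero and must contain $A'B'$ itself.

The tools used below are known in other settings.
Square-root error growth under stochastic rounding is established for floating-point inner products in~\cite{chm}.
Resolving a residue with the help of a nearby estimate is a standard idea in coding with side information~\cite{zse}.
Randomized Hadamard transforms were used to flatten vectors in~\cite{ac}, and rotations are applied to quantized matrix products in~\cite{op,sao}.
Lower bounds for inner products of separately quantized vectors, without a CRT range constraint, are given in~\cite{op}.

%====================
\section{Centered Ozaki-II Scheme Using INT8 Matrix Engines}
%====================

Algorithm~\ref{alg:main} states the proposed scheme, and the subsections below explain its steps.

\begin{algorithm}\label{alg:main}
Let $A$ and $B$ have dyadic rational entries, for example entries in $\mathbb{F}$.
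Let $\gamma\in[1,\infty]$, and let $M_i\ge\|a_i\|_\infty$ and $M'_j\ge\|b_j\|_\infty$ be given normalizers.
The default is $M_i=\|a_i\|_\infty$ and $M'_j=\|b_j\|_\infty$.
The output is $C\in\mathbb{F}^{m\times n}$.
\begin{algorithmic}[1]\setlength{\itemsep}{3pt}
\State $\mu'_i:=\max\{s\in\Z:2^sM_i\le127\}$,\quad $\nu'_j:=\max\{s\in\Z:2^sM'_j\le127\}$
\State $X:=\diag(2^{\mu'})A$,\quad $Y:=B\,\diag(2^{\nu'})$,\quad $\bar X:=\lceil|X|\rceil$,\quad $\bar Y:=\lceil|Y|\rceil$
\State $d_{ij}:=\min\bigl\{\|\bar x_i\|_1+\|\bar y_j\|_1,\ \gamma(\|\bar x_i\|_2^2+\|\bar y_j\|_2^2)^{1/2}\bigr\}$
\State $\sigma_i:=\max\{s\in\Z:2\cdot4^s\max_jd_{ij}<\PP\}$,\quad $\tau_j:=\max\{s\in\Z:2\cdot4^s\max_id_{ij}<\PP\}$
\State $\mu:=\mu'+\sigma$,\quad $\nu:=\nu'+\tau$
\State $A':=\sr(\diag(2^\mu)A)$,\quad $B':=\sr(B\,\diag(2^\nu))$
\State $\hat A:=\sr(\diag(2^{-\sigma})A')$,\quad $\hat B:=\sr(B'\diag(2^{-\tau}))$
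\State $H:=\diag(2^\sigma)\,(\hat A\hat B)\,\diag(2^\tau)$ \Comment{one INT8 product}
\State Compute $C'$ by~\eqref{eq:crt} \Comment{$N$ INT8 products}
\State $C'':=H+\smod(C'-H,\PP)$
\State $C:=\mathrm{fl}(\diag(2^{-\mu})\,C''\,\diag(2^{-\nu}))$
\end{algorithmic}
\end{algorithm}

\subsection{Determination of Constants}

Any pairwise coprime moduli $p_\ell\le256$ may be used, provided that
\begin{equation}\label{eq:P}
\PP\ge2^{14}k .
\end{equation}
For the moduli of OS-II and $k\le2^{17}$, this holds for all $N\ge4$, since $256\cdot255\cdot253\cdot251>2^{31}$.
The parameter $\gamma$ trades range against the probability of an incorrect reconstruction.
With $\gamma=\infty$, the reconstruction is always correct.

\subsection{Determination of Scaling Vectors}

Lines 1--5 are deterministic and contain no matrix product.
Line~4 divides the range between rows and columns as OS-II does, but with $d_{ij}$ in place of $\bar c_{ij}$.
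The number $\bar c_{ij}$ bounds the magnitude of an inner product and can be of order $k$.
The number $d_{ij}$ only has to bound the error of a prediction, and it is at most $127\gamma\sqrt{2k}$.
If $\gamma$ is an integer, the comparisons on line~4 can be made exactly in integer arithmetic after squaring.

\subsection{Matrix Multiplication via INT8}

The product $\hat A\hat B$ takes the place of $\bar A\bar B$, so Algorithm~\ref{alg:main} and OS-II both use $N+1$ INT8 products of size $m\times k\times n$.
For $k\le2^{17}$, INT32 accumulation is exact, apart from a possible wraparound for the modulus $256$ that does not change the residue~\cite{uoi}.
For larger $k$, we split the inner index into blocks and add the integer results.

Line~10 selects the integer congruent to $c'_{ij}$ that is nearest to the prediction $h_{ij}$.
The entries of $A'B'$ may therefore be far larger than $\PP$.
The reconstruction is done exactly in multiword integer arithmetic, as in~\cite{hayashi}, so line~11 contains the only floating-point rounding.
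Besides the $N+1$ integer products, the algorithm needs $2(mk+kn)$ stochastic roundings and $O(N(mk+kn+mn))$ operations on input entries and $O(\log\PP)$-bit integers.
A dyadic number is rounded stochastically without bias by comparing its fractional bits with random bits.

\subsection{Optional Mixing of the Inner Index}
\label{sec:mix}

Let $K$ be the largest power of $4$ not exceeding $k$.
Cover $\{1,\dots,k\}$ by $r\le4$ possibly overlapping intervals $I_1,\dots,I_r$ of length $K$.
Let $G_s$ leave the coordinates outside $I_s$ unchanged.
On $I_s$, let it apply independent uniform random signs, followed by $K^{-1/2}$ times the Walsh--Hadamard matrix.
Then $G:=G_r\cdots G_1$ is orthogonal and has dyadic entries.

The \emph{mixed version} applies Algorithm~\ref{alg:main} to $AG^T$ and $GB$, whose product is $AB$, with
\begin{equation}\label{eq:M}
M_i:=\max\{\|Ga_i\|_\infty,\ 4\gamma k^{-1/2}\|a_i\|_2\},\qquad
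M'_j:=\max\{\|Gb_j\|_\infty,\ 4\gamma k^{-1/2}\|b_j\|_2\}.
\end{equation}
The transforms are evaluated exactly.
This takes $O((m+n)k\log k)$ additions of fixed-point numbers long enough to span the exponents of the input, and no further INT8 product.

%====================
\section{Theoretical Results}
%====================

The first theorem is our main result.

\begin{thm}\label{thm:main}
Assume~\eqref{eq:P}, let $\gamma,\lambda\in[1,\infty]$, and let $C$ be the output of Algorithm~\ref{alg:main}.
Put $\xi_i:=2^{-\mu_i}$, $\eta_j:=2^{-\nu_j}$, and
\[
F_{ij}:=\min\Bigl\{\eta_j\|a_i\|_1+\xi_i\|b_j\|_1+k\xi_i\eta_j,\ \
\lambda\bigl(\eta_j^2\|a_i\|_2^2+\xi_i^2\|b_j\|_2^2\bigr)^{1/2}+\lambda\sqrt k\,\xi_i\eta_j\Bigr\}.
\]
\begin{enumerate}[(a)]
\item For each $(i,j)$, with probability at least $1-2e^{-2\gamma^2}-2e^{-2\lambda^2}$,
\begin{equation}\label{eq:main}
|AB-C|_{ij}\le u|AB|_{ij}+(1+u)F_{ij}.
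\end{equation}
For $\gamma=\lambda=\infty$, this holds for every outcome of the roundings.
\item With the default normalizers and $\lambda<\infty$,
\begin{equation}\label{eq:k34}
F_{ij}\le\lambda\min\bigl\{0.85\,\gamma^{1/2}k^{3/4},\ 1.01\,k\bigr\}\,
\frac{\|a_i\|_\infty\|b_j\|_\infty}{\sqrt{\PP}} .
\end{equation}
\item With the default normalizers, if $A$ and $B$ have no zero entries, then
$F_{ij}\le0.87\,T_{ij}+0.75\,k\,w_iw'_j$.
\end{enumerate}
\end{thm}

For $0<\delta\le1/2$, the choice $\gamma=\lambda=(\frac12\ln(4mn/\delta))^{1/2}$ and a union bound give~\eqref{eq:main} for all entries at once with probability at least $1-\delta$.
Part~(c) says that, for inputs without zeros, $F_{ij}$ is always smaller than the truncation terms in~\eqref{eq:old}.
The matrix $F$ is obtained from row and column norms, so it is available before any INT8 product is computed.

\begin{thm}\label{thm:mix}
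Assume~\eqref{eq:P} and $1\le\gamma\le8$, and let $C$ be the output of the mixed version.
For each $(i,j)$, with probability at least $1-4(k+1)e^{-2\gamma^2}$,
\[
|AB-C|_{ij}\le u|AB|_{ij}+2.1\,\gamma^2\,\frac{\|a_i\|_2\|b_j\|_2}{k^{1/4}\sqrt{\PP}} .
\]
\end{thm}

The next theorem concerns OS-II itself.
It improves~\eqref{eq:old} in every entry.

\begin{thm}\label{thm:sharp}
Let $C$ be the output of OS-II under the assumptions of Section~\ref{sec:old}, and let $\theta:=(1+2^{-15})/2<0.50002$.
Then
\begin{equation}\label{eq:sharp}
|AB-C|_{ij}\le\theta T_{ij}+\theta^2|A'B'-C''|_{ij}\,w_iw'_j\le\theta T_{ij}+\theta^2R_{ij}\,w_iw'_j .
\end{equation}
In FP64, for every $4\le N\le49$ and every even $k\le2^{17}$, there is an input with $m=n=1$ and $\|a_1\|_\infty=\|b_1\|_\infty=1$ such that $C''=A'B'$ and
\[
|AB-C|\ge\frac{1-u}{4}\,k^{3/2}\PP^{-1/2}.
\]
If $N\ge6$, then $k$ can be chosen so that this input also satisfies $|AB-C|>0.4999\,T_{11}$.
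\end{thm}

To state the lower bounds, we describe a class of schemes for a single inner product of real vectors.

\begin{dfn}\label{def:scheme}
Let $\Omega:=[1,2]^k$.
A deterministic \emph{separate CRT scheme} for $x,y\in\Omega$ consists of the following measurable data:
\begin{enumerate}[(i)]
\item summaries $\varphi(x)$ and $\psi(y)$, each taking at most $2^{10k}$ values;
\item integers $\mu,\nu\ge0$ and a prediction $\hat z\in\R$, which are arbitrary functions of $(\varphi(x),\psi(y))$;
\item vectors $x'=x'(x,\mu,\nu)$ and $y'=y'(y,\mu,\nu)$ in $\Z^k$, defined for all $\mu,\nu\ge0$, with $\|x'\|_2\le2^\mu\|x\|_2+\sqrt k$ and $\|y'\|_2\le2^\nu\|y\|_2+\sqrt k$.
\end{enumerate}
The scheme \emph{attains error $\varepsilon$} at $(x,y)$ if
\begin{equation}\label{eq:attain}
|x'^Ty'-2^{\mu+\nu}\hat z|\le\PP/2\qquad\text{and}\qquad|x^Ty-2^{-\mu-\nu}x'^Ty'|\le\varepsilon .
\end{equation}
A randomized scheme is a measurable family of deterministic schemes, indexed by a random seed that is independent of the input.
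\end{dfn}

The first condition in~\eqref{eq:attain} says that the integer product lies within the range of the CRT.
The conversion in~(iii) need not act entrywise.

\begin{thm}\label{thm:lower}
Let $2\le k\le\PP$.
\begin{enumerate}[(a)]
\item If a randomized separate CRT scheme attains error $\varepsilon$ with probability at least $3/4$ at every input, then $\varepsilon\ge2^{-33}k^{3/4}\PP^{-1/2}$.
\item If a deterministic one attains error $\varepsilon$ at every input, then $\varepsilon\ge2^{-43}k^{3/2}\PP^{-1/2}$.
\item Under~\eqref{eq:P}, there is a scheme as in~(a) with $\varepsilon=10k^{3/4}\PP^{-1/2}$, namely lines 1--10 of Algorithm~\ref{alg:main} applied to real inputs. There is also a scheme as in~(b) with $\varepsilon=23k^{3/2}\PP^{-1/2}$.
\end{enumerate}
\end{thm}

The proofs rest on five lemmas.
The first three give the upper bounds, and the last two give the lower bounds.

\begin{lem}[Scaling]\label{lem:scale}
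Under~\eqref{eq:P}, Algorithm~\ref{alg:main} satisfies $\sigma_i,\tau_j\ge0$, $2^{\sigma_i+\tau_j}d_{ij}<\PP/2$, and
\begin{equation}\label{eq:xi}
2^{-\mu_i}\le2^{-\mu'_i}\Bigl(\frac{8\max_jd_{ij}}{\PP}\Bigr)^{1/2}\le\frac{M_i}{63.5}\Bigl(\frac{8\max_jd_{ij}}{\PP}\Bigr)^{1/2}.
\end{equation}
The analogous bounds hold for $2^{-\nu_j}$.
\end{lem}

\begin{lem}[Conversion error]\label{lem:round}
Let $x,y\in\R^k$, $\xi,\eta>0$, and $\lambda\in[1,\infty]$.
Put $\tilde x:=\xi\,\sr(x/\xi)$, $\tilde y:=\eta\,\sr(y/\eta)$, and $x^+:=\xi\lceil|x|/\xi\rceil$.
With probability at least $1-2e^{-2\lambda^2}$,
\[
|\tilde x^T\tilde y-x^Ty|\le\min\Bigl\{\xi\|y\|_1+\eta\|x^+\|_1,\ \lambda\bigl(\xi^2\|y\|_2^2+\eta^2\|x^+\|_2^2\bigr)^{1/2}\Bigr\}.
\]
The first of the two bounds always holds.
\end{lem}

\begin{lem}[Validity of the reconstruction]\label{lem:valid}
Under~\eqref{eq:P}, the entries of $\hat A$ and $\hat B$ lie in $[-127,127]$.
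For each $(i,j)$, with probability at least $1-2e^{-2\gamma^2}$, and always if $\gamma=\infty$, we have $|(A'B')_{ij}-h_{ij}|<\PP/2$ and $c''_{ij}=(A'B')_{ij}$.
\end{lem}

\begin{lem}[Average-case error of a summary]\label{lem:anti}
Let $k\ge2$, and let $x$ and $y$ be independent and uniform on $\Omega$.
Let $\chi$ be a measurable map on $\Omega$ with at most $L^k$ values, and let $f$ be measurable and real-valued.
Then
\[
\Pr\bigl(|x^Ty-f(\chi(x),y)|\le\varepsilon\bigr)\le8\bigl(L\varepsilon/\sqrt k\bigr)^{1/2}.
\]
\end{lem}

\begin{lem}[Worst-case error of a summary]\label{lem:osc}
Let $S,S'\subset\Omega$ have positive volume.
If a function $f$ satisfies $|x^Ty-f(y)|\le\varepsilon$ for all $x\in S$ and $y\in S'$, then
$\varepsilon\ge2^{-6}k\,(\vol S\cdot\vol S')^{1/k}$.
\end{lem}

%====================
\section{Proofs}
%====================

\subsection{Properties}

We use the following known results.
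Let $v_k$ be the volume of the Euclidean unit ball in $\R^k$.
The inequality $\Gamma(k/2+1)\ge(k/2e)^{k/2}$ gives
\begin{equation}\label{eq:vk}
v_k^{1/k}\le\sqrt{2\pi e/k}<4.14/\sqrt k .
\end{equation}

\begin{lem}[\cite{hoeffding}]\label{lem:hoeff}
If $Z$ has mean zero and lies in an interval of length $r$, then $\mathbb{E}e^{sZ}\le e^{s^2r^2/8}$ for all $s\in\R$.
If a random variable $Z$ satisfies $\mathbb{E}e^{sZ}\le e^{s^2V/8}$ for all $s\in\R$, then $\Pr(|Z|>\lambda\sqrt V)\le2e^{-2\lambda^2}$ for all $\lambda>0$.
\end{lem}

\begin{lem}[\cite{ball}]\label{lem:ball}
Every hyperplane section of a unit cube in $\R^k$, $k\ge2$, has $(k-1)$-dimensional volume at most $\sqrt2$.
Hence, for $y$ uniform on $\Omega$ and $z\ne0$, the density of $z^Ty$ is at most $\sqrt2/\|z\|_2$.
\end{lem}

\begin{lem}[Blaschke--Santal\'o inequality~\cite{santalo}]\label{lem:santalo}
Let $D\subset\R^k$ be a convex body with $D=-D$, and let $D^\circ:=\{y:|z^Ty|\le1\text{ for all }z\in D\}$.
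Then $\vol D\cdot\vol D^\circ\le v_k^2$.
\end{lem}

\subsection{Proof of Lemma~\ref{lem:scale}}
\begin{proof}
The entries of $\bar X$ and $\bar Y$ are at most $127$, so $0<d_{ij}\le254k<\PP/2$.
Hence $\sigma_i$ and $\tau_j$ are well defined and nonnegative.
By line~4, both $4^{\sigma_i}d_{ij}$ and $4^{\tau_j}d_{ij}$ are less than $\PP/2$, and so is their geometric mean $2^{\sigma_i+\tau_j}d_{ij}$.
The maximality of $\sigma_i$ gives $8\cdot4^{\sigma_i}\max_jd_{ij}\ge\PP$, and that of $\mu'_i$ gives $2^{\mu'_i}M_i>63.5$.
These two inequalities imply~\eqref{eq:xi}.
The argument for columns is the same.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
Write $\tilde x^T\tilde y-x^Ty=Z_1+Z_2$, where
\[
Z_1:=\sum_{h=1}^k(\tilde x_h-x_h)y_h,\qquad Z_2:=\sum_{h=1}^k\tilde x_h(\tilde y_h-y_h).
\]
The first bound follows from $|\tilde x_h-x_h|\le\xi$, $|\tilde y_h-y_h|\le\eta$, and $|\tilde x_h|\le x_h^+$.

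Given $\tilde x$, the terms of $Z_2$ are independent, have mean zero, and lie in intervals of lengths at most $\eta x_h^+$.
The terms of $Z_1$ are independent, have mean zero, and lie in intervals of lengths at most $\xi|y_h|$.
Lemma~\ref{lem:hoeff} therefore gives
\[
\mathbb{E}e^{s(Z_1+Z_2)}
=\mathbb{E}\bigl[e^{sZ_1}\,\mathbb{E}[e^{sZ_2}\mid\tilde x]\bigr]
\le\exp\Bigl(\frac{s^2}{8}\bigl(\xi^2\|y\|_2^2+\eta^2\|x^+\|_2^2\bigr)\Bigr).
\]
The tail estimate in the same lemma yields the second bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:valid}}
\begin{proof}
Since $\sigma_i\ge0$, the number $2^{\sigma_i}\bar x_{ih}$ is an integer, and it is at least $|2^{\sigma_i}x_{ih}|$.
Thus $|a'_{ih}|\le2^{\sigma_i}\bar x_{ih}$, and likewise $|b'_{hj}|\le2^{\tau_j}\bar y_{hj}$.
It follows that
\begin{equation}\label{eq:nested}
\lceil2^{-\sigma_i}|a'_i|\rceil\le\bar x_i,\qquad\lceil2^{-\tau_j}|b'_j|\rceil\le\bar y_j .
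\end{equation}
In particular, $|\hat A|\le\bar X$ and $|\hat B|\le\bar Y$, which proves the first assertion.

Condition on $A'$ and $B'$.
Apply Lemma~\ref{lem:round} to the vectors $2^{-\sigma_i}a'_i$ and $2^{-\tau_j}b'_j$, with $\xi=\eta=1$ and $\lambda=\gamma$.
By~\eqref{eq:nested}, the bound in that lemma is at most $d_{ij}$ for all values of $A'$ and $B'$.
Hence, with the stated probability,
\[
|h_{ij}-(A'B')_{ij}|
=2^{\sigma_i+\tau_j}\bigl|(\hat A\hat B)_{ij}-2^{-\sigma_i-\tau_j}(A'B')_{ij}\bigr|
\le2^{\sigma_i+\tau_j}d_{ij}<\PP/2 .
\]
The number $h_{ij}$ is an integer, and $c'_{ij}-h_{ij}\equiv(A'B')_{ij}-h_{ij}\pmod{\PP}$ by~\eqref{eq:crt}.
On the above event, we therefore have $\smod(c'_{ij}-h_{ij},\PP)=(A'B')_{ij}-h_{ij}$, that is, $c''_{ij}=(A'B')_{ij}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:anti}}
\begin{proof}
Let $q$ be the probability in question.
For a level set $S$ of $\chi$ with volume $V_S>0$, let $q_S$ be the same probability conditioned on $x\in S$.
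Take $x$ and $\tilde x$ uniform on $S$, independent of each other and of $y$.
If both $x^Ty$ and $\tilde x^Ty$ are within $\varepsilon$ of the common value of $f$, they differ by at most $2\varepsilon$.
By Jensen's inequality with respect to $y$, and then by Lemma~\ref{lem:ball},
\[
q_S^2\le\Pr\bigl(|(x-\tilde x)^Ty|\le2\varepsilon\bigr)\le4\sqrt2\,\varepsilon\;\mathbb{E}\|x-\tilde x\|_2^{-1}.
\]
For fixed $x$, the function $\|x-\tilde x\|_2^{-1}$ decreases with the distance from $x$.
Its mean over a set of volume $V_S$ is thus at most its mean over the ball about $x$ of radius $r=(V_S/v_k)^{1/k}$.
That mean is $k/((k-1)r)\le2/r$.
Since $\sum_SV_S=1$, Jensen's inequality, H\"older's inequality, and~\eqref{eq:vk} give
\[
q^2\le\sum_SV_Sq_S^2
\le8\sqrt2\,\varepsilon\,v_k^{1/k}\sum_SV_S^{1-1/k}
\le8\sqrt2\,\varepsilon\,v_k^{1/k}L
\le64L\varepsilon/\sqrt k .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:osc}}
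\begin{proof}
Let $D$ be the closed convex hull of $S-S$.
It is a symmetric convex body that contains a translate of $S$.
The hypothesis gives $|z^Ty|\le2\varepsilon$ for all $z\in D$ and $y\in S'$, so $S'\subset2\varepsilon D^\circ$.
By Lemma~\ref{lem:santalo} and~\eqref{eq:vk},
\[
(\vol S\cdot\vol S')^{1/k}\le2\varepsilon\,v_k^{2/k}\le4\pi e\,\varepsilon/k\le2^6\varepsilon/k.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
(a) The numbers $\xi_i$ and $\eta_j$ do not depend on the random roundings.
Apply Lemma~\ref{lem:round} with $x=a_i$, $y=b_j$, $\xi=\xi_i$, and $\eta=\eta_j$.
We have $\|x^+\|_1\le\|a_i\|_1+k\xi_i$ and $\|x^+\|_2\le\|a_i\|_2+\sqrt k\,\xi_i$.
Using the triangle inequality in $\R^2$ for the second bound, we obtain
\begin{equation}\label{eq:fine}
|\xi_i\eta_j(A'B')_{ij}-(AB)_{ij}|\le F_{ij}
\end{equation}
except with probability $2e^{-2\lambda^2}$.
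By Lemma~\ref{lem:valid}, $c''_{ij}=(A'B')_{ij}$ except with probability $2e^{-2\gamma^2}$.
When both statements hold, the rounding on line~11 adds an error of at most $u(|AB|_{ij}+F_{ij})$, which proves~\eqref{eq:main}.
For $\gamma=\lambda=\infty$, both statements always hold.

(b) We have $d_{ij}\le\min\{127\gamma\sqrt{2k},\,254k\}$ for all $(i,j)$.
Since $(8\cdot127\sqrt2)^{1/2}/63.5<0.597$ and $(8\cdot254)^{1/2}/63.5<0.71$, Lemma~\ref{lem:scale} gives $\xi_i\le\omega\|a_i\|_\infty$ and $\eta_j\le\omega\|b_j\|_\infty$, where
\[
\omega:=\min\bigl\{0.597\,\gamma^{1/2}k^{1/4},\ 0.71\,k^{1/2}\bigr\}\,\PP^{-1/2}.
\]
By~\eqref{eq:P}, $\omega\le0.71/128$, and so $\sqrt2+\omega<1.42$.
The second argument in the definition of $F_{ij}$, together with $\|\cdot\|_2\le\sqrt k\,\|\cdot\|_\infty$, now yields
\[
F_{ij}\le\lambda\sqrt k\,\omega(\sqrt2+\omega)\|a_i\|_\infty\|b_j\|_\infty\le1.42\,\lambda\sqrt k\,\omega\,\|a_i\|_\infty\|b_j\|_\infty .
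\]
This implies~\eqref{eq:k34}.

(c) Since $32\le2^{5-\alpha_i}\|a_i\|_\infty<64$, we have $\mu'_i=5-\alpha_i+g_i$ with $g_i\in\{0,1\}$.
Therefore $\bar x_i\le2^{g_i}\bar a_i$, and in the same way $\bar y_j\le2\bar b_j$.
All entries of $\bar A$ and $\bar B$ are at least $1$, so $\|\bar a_i\|_1\le\bar c_{ij}$ and $\|\bar b_j\|_1\le\bar c_{ij}$.
Thus $d_{ij}\le(2^{g_i}+2)\bar c_{ij}\le3\cdot4^{g_i}\bar c_{ij}$.
By~\eqref{eq:xi},
\[
\xi_i^2\le4^{\alpha_i-5}\cdot\frac{24\cdot2^{e'_i}}{\PP}\le\frac34w_i^2 .
\]
By symmetry, $\eta_j^2\le\frac34(w'_j)^2$.
Substituting these bounds into the first argument in the definition of $F_{ij}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix}}
\begin{proof}
Fix a coordinate $h$, and let $s$ be the last index with $h\in I_s$.
Given $G_1,\dots,G_{s-1}$, the number $(Ga_i)_h$ is a linear combination of independent random signs.
The coefficient vector has Euclidean norm at most $\|a_i\|_2/\sqrt K\le2\|a_i\|_2/\sqrt k$.
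By Lemma~\ref{lem:hoeff},
\[
\Pr\bigl(|(Ga_i)_h|>4\gamma k^{-1/2}\|a_i\|_2\bigr)\le2e^{-2\gamma^2}.
\]
The same holds for $b_j$.
Hence, except with probability $4ke^{-2\gamma^2}$,
\begin{equation}\label{eq:flat}
M_i=4\gamma k^{-1/2}\|a_i\|_2,\qquad M'_j=4\gamma k^{-1/2}\|b_j\|_2 .
\end{equation}

Fix a matrix $G$ for which~\eqref{eq:flat} holds.
By~\eqref{eq:M} and orthogonality, every row of $X$ and every column of $Y$, not only those with indices $i$ and $j$, has Euclidean norm at most $127\sqrt k/(4\gamma)$.
Taking ceilings adds at most $\sqrt k$ to these norms.
All the numbers on line~3 are therefore at most $(32+\gamma)\sqrt{2k}\le40\sqrt{2k}$.
Since $4(320\sqrt2)^{1/2}/63.5<1.35$, Lemma~\ref{lem:scale} and~\eqref{eq:flat} give
\[
\xi_i\le\zeta\|a_i\|_2,\qquad\eta_j\le\zeta\|b_j\|_2,\qquad\zeta:=1.35\,\gamma\,k^{-1/4}\PP^{-1/2}.
\]
By~\eqref{eq:P} and $\gamma\le8$, we have $\sqrt k\,\zeta<0.085$.
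Now apply Theorem~\ref{thm:main}(a) to $AG^T$ and $GB$ with $\lambda=\gamma$.
It fails with conditional probability at most $4e^{-2\gamma^2}$, and
\[
F_{ij}\le\gamma\zeta(\sqrt2+\sqrt k\,\zeta)\|a_i\|_2\|b_j\|_2\le1.5\,\gamma\zeta\,\|a_i\|_2\|b_j\|_2 .
\]
The assertion follows from $1.5\cdot1.35\,(1+u)<2.1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
We first locate the number $z_i$ in~\eqref{eq:oldmu}.
Let $\Lambda:=(\log_2(\PP-1)-1)/2$.
Since $0<\Lambda<256$, we have $\Lambda-256u_{32}\le\nabla(\Lambda)\le\Lambda$.
The assumption on $\mathrm{log2f}$ and the inequality $\log_2(1+2u_{32})\le3u_{32}$ give
\[
(1-4u_{32})e'_i\le\mathrm{log2f}(\Delta(2^{e'_i}))\le(1+4u_{32})(e'_i+3u_{32}).
\]
The second term of $z_i$ is therefore nonpositive.
Its absolute value is at least $e'_i/2$ and at most
\[
\frac{(1+2u_{32})(1+4u_{32})}{2(1-4u_{32})}(e'_i+3u_{32})
\le\frac{1+11u_{32}}2(e'_i+3u_{32})\le\frac{e'_i}2+162u_{32},
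\]
where we used $e'_i\le29$.
As $418u_{32}<2^{-15}$, we obtain $\Lambda-e'_i/2-2^{-15}\le z_i\le\Lambda-e'_i/2$.
The integer $\lfloor z_i\rfloor$ is representable in FP32, so $\lfloor\nabla(z_i)\rfloor=\lfloor z_i\rfloor$.
Moreover, $5-\alpha_i+\Lambda-e'_i/2=2-\log_2w_i$.
Hence $1-2^{-15}<\mu_i+\log_2w_i\le2$.
Using $2^s\le1+s$ for $0\le s\le1$, and arguing in the same way for columns, we conclude that
\begin{equation}\label{eq:twosided}
w_i/4\le2^{-\mu_i}\le\theta w_i,\qquad w'_j/4\le2^{-\nu_j}\le\theta w'_j .
\end{equation}

Let $\tilde A:=\diag(2^{-\mu})A'$ and $\tilde B:=B'\diag(2^{-\nu})$.
Truncation gives $|\tilde A|\le|A|$.
From the identity $AB-\tilde A\tilde B=(A-\tilde A)B+\tilde A(B-\tilde B)$, we get
\[
|AB-\tilde A\tilde B|_{ij}\le2^{-\mu_i}\|b_j\|_1+2^{-\nu_j}\|a_i\|_1\le\theta T_{ij}.
\]
Also $|\tilde A\tilde B-C|_{ij}=2^{-\mu_i-\nu_j}|A'B'-C''|_{ij}$.
Together with~\eqref{eq:twosided}, this proves the first inequality in~\eqref{eq:sharp}.
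The second follows from the bound $|A'B'-C''|\le R$ quoted in Section~\ref{sec:old}.

For the lower bound, let $N\ge4$ and $w:=\sqrt{k/(\PP-1)}<2^{-6}$.
Let $w^+$ be the least power of two that is at least $w$, and put $\epsilon:=(1-u)w^+/4$.
This is an FP64 number, and $\epsilon<w/2$.
Take
\[
a_1:=(1,\dots,1,\epsilon,\dots,\epsilon)^T,\qquad b_1:=(\epsilon,\dots,\epsilon,1,\dots,1)^T,
\]
where each block has length $k/2$.
Then $\bar C=32k$, $w_1=w'_1=w$, and $T_{11}=wk(1+\epsilon)$.
By~\eqref{eq:twosided}, the powers of two $2^{-\mu_1}$ and $2^{-\nu_1}$ are at least $w^+/4>\epsilon$.
Every entry $\epsilon$ is thus truncated to zero, and $A'$ and $B'$ have disjoint supports.
All residue products vanish, so $C''=A'B'=0$ and
\[
|AB-C|=k\epsilon\ge(1-u)kw/4\ge(1-u)k^{3/2}\PP^{-1/2}/4 .
\]

If $N\ge6$, then $\PP-1>2^{47}$.
Choose $r\in\Z$ such that $\kappa:=4^{-r}(\PP-1)\in[2^{14},2^{16})$, and let $k$ be the least even integer greater than $\kappa$.
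Then $2^{-r}<w\le2^{-r}(1+2^{-14})$, so $w^+=2^{1-r}$.
Since $k\le2^{16}$, we also have $\epsilon<2^{-16}$.
Therefore
\[
\frac{|AB-C|}{T_{11}}=\frac{\epsilon}{w(1+\epsilon)}\ge\frac{1-u}{2(1+2^{-14})(1+2^{-16})}>0.4999 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We begin by counting the possible vectors $x'$ for fixed $\mu,\nu\ge0$.
The unit cubes centered at these vectors have disjoint interiors and lie in a ball of radius $(2^{\mu+1}+3/2)\sqrt k\le3.5\cdot2^\mu\sqrt k$.
By~\eqref{eq:vk}, and by symmetry,
\begin{equation}\label{eq:count}
x'\text{ takes at most }2^{(\mu+4)k}\text{ values},\qquad y'\text{ takes at most }2^{(\nu+4)k}\text{ values}.
\end{equation}

(a) Let $x$ and $y$ be independent and uniform on $\Omega$.
By averaging over the seed, some deterministic scheme attains error $\varepsilon$ with probability at least $3/4$ over $(x,y)$.
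Fix this scheme and put $\varepsilon_0:=2^{-20}\sqrt k$.
If $\varepsilon>\varepsilon_0/2$, the assertion follows from $\PP\ge k$.
We therefore assume $\varepsilon\le\varepsilon_0/2$.

The prediction $\hat z$ is a function of $(\varphi(x),y)$.
Lemma~\ref{lem:anti} with $L=2^{10}$ gives $\Pr(|x^Ty-\hat z|\le\varepsilon_0)\le1/4$.
Thus, with probability at least $1/2$, both~\eqref{eq:attain} and $|x^Ty-\hat z|>\varepsilon_0$ hold.
On this event, $\varepsilon_0<\varepsilon+2^{-\mu-\nu-1}\PP$, and hence
\begin{equation}\label{eq:budget}
2^{\mu+\nu}<W:=\PP/\varepsilon_0 .
\end{equation}

Now fix a pair $(\mu,\nu)$ of nonnegative integers.
Apply Lemma~\ref{lem:anti} with $\chi=x'(\cdot,\mu,\nu)$ if $\mu\le\nu$, and with the roles of $x$ and $y$ exchanged otherwise.
By~\eqref{eq:count}, the second inequality in~\eqref{eq:attain} holds for this fixed pair with probability at most $32(2^{\min(\mu,\nu)}\varepsilon/\sqrt k)^{1/2}$.
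Let $J:=\lfloor\frac12\log_2W\rfloor$.
A pair satisfying~\eqref{eq:budget} has $\mu+\nu\le2J+1$, so $\min(\mu,\nu)=J-s$ for some integer $s\ge0$.
For each $s$, there are at most $4s+3$ such pairs.
Since $\sum_{s\ge0}(4s+3)2^{-s/2}<44$, a union bound gives
\[
\frac12\le44\cdot32\,\bigl(\varepsilon\sqrt{W/k}\bigr)^{1/2}.
\]
As $2816^2<2^{23}$, we obtain $\varepsilon\ge2^{-23}\sqrt{k/W}=2^{-33}k^{3/4}\PP^{-1/2}$.

(b) If $\varepsilon>2^{-27}k$, the assertion follows from $\PP\ge k$, so assume $\varepsilon\le2^{-27}k$.
Choose level sets $S$ of $\varphi$ and $S'$ of $\psi$, each of volume at least $2^{-10k}$.
On $S\times S'$, the quantities $\mu$, $\nu$, and $\hat z$ are constant, and $|x^Ty-\hat z|\le\varepsilon+2^{-\mu-\nu-1}\PP$.
Lemma~\ref{lem:osc} gives $\varepsilon+2^{-\mu-\nu-1}\PP\ge2^{-26}k$, and therefore $2^{\mu+\nu}\le2^{26}\PP/k$.
By symmetry, we may assume $\mu\le\nu$, so that $2^\mu\le2^{13}\sqrt{\PP/k}$.
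By~\eqref{eq:count}, $x'$ is constant on a set $S_1\subset S$ of volume at least $2^{-(\mu+14)k}$.
On $S_1\times S'$, the result $2^{-\mu-\nu}x'^Ty'$ depends on $y$ alone.
A second application of Lemma~\ref{lem:osc} gives
\[
\varepsilon\ge2^{-6}k\cdot2^{-\mu-14}\cdot2^{-10}\ge2^{-43}k^{3/2}\PP^{-1/2}.
\]

(c) The proofs of Lemmas~\ref{lem:scale}--\ref{lem:valid} and Theorem~\ref{thm:main} apply to real inputs without change.
To put Algorithm~\ref{alg:main} in the form of Definition~\ref{def:scheme}, we generate its roundings so that $\hat A$ and $\hat B$ do not depend on $\sigma$ and $\tau$.
For an entry $\varkappa$ of $X$, draw one uniform $U\in[0,1)$ and put
\[
U_1:=2^\sigma U-\lfloor2^\sigma U\rfloor,\qquad U_2:=2^{-\sigma}\lfloor2^\sigma U\rfloor .
\]
These variables are independent and uniform on $[0,1)$ and $2^{-\sigma}\Z\cap[0,1)$, respectively.
Hence $a':=\lfloor2^\sigma\varkappa+U_1\rfloor$ and $\hat a:=\lfloor2^{-\sigma}a'+U_2\rfloor$ have the joint distribution prescribed by lines 6 and~7.
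Since $a'+2^\sigma U_2=\lfloor2^\sigma(\varkappa+U)\rfloor$, we have $\hat a=\lfloor\varkappa+U\rfloor$.
We treat $Y$ in the same way and take the variables $U$ as the seed.

Use the default normalizers and the summary $(\mu',\bar X,\hat A)$.
On $\Omega$, we have $\mu'\in\{5,6\}$, the entries of $\bar X$ lie in $\{1,\dots,127\}$, and those of $\bar X-\hat A$ lie in $\{0,1\}$.
The summary thus takes at most $2\cdot254^k\le2^{10k}$ values.
Together with the corresponding summary of the second operand, it determines $\mu,\nu\ge0$ and $\hat z:=2^{-\mu'-\nu'}\hat A\hat B$.
Condition~(iii) holds because rounding changes each entry by at most $1$.
Take $\gamma=\lambda=2$.
By Lemma~\ref{lem:valid}, \eqref{eq:fine}, and~\eqref{eq:k34}, condition~\eqref{eq:attain} holds with $\varepsilon=10k^{3/4}\PP^{-1/2}$ with probability at least $1-4e^{-8}>3/4$.

For the deterministic scheme, take $\hat z:=0$, $\mu=\nu:=\lfloor\frac12\log_2(\PP/(8k))\rfloor$, and truncation.
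Then $|x'^Ty'|\le4k\cdot4^\mu\le\PP/2$, and the error is at most $4k\cdot2^{-\mu}\le8k\sqrt{8k/\PP}<23k^{3/2}\PP^{-1/2}$.
\end{proof}

%====================
\section{Discussion}
%====================

Table~\ref{tab:cmp} compares the leading terms of several bounds at a cost of $N+1$ INT8 products.
These are values of formulas at all-ones matrices; no numerical experiments or timings are reported in this paper.

The third row represents schemes whose range is centered at zero and that spend the auxiliary product on one more modulus, as the scaling of~\cite{kt} permits.
Their range condition forces $2^{\mu+\nu}k\le128\PP$.
The leading term $\frac k2(2^{-\mu}+2^{-\nu})$ of the round-to-nearest bound~\cite[Eq.~(17)]{cm} is then at least $k^{3/2}/\sqrt{128\PP}$.
A refinement in~\cite[Proposition~2.3]{bcg} gains a further factor of two for long fixed-point formats, but does not change the order in $k$.

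\begin{table}[htbp]
\centering
\caption{Leading terms of the error bounds for all-ones inputs, in units of $\PP^{-1/2}$. The first three bounds are deterministic. The last fails with probability less than $10^{-21}$ per entry.}
\label{tab:cmp}
\begin{tabular}{llll}
\hline
Bound & Formula & $k=2^{13}$ & $k=2^{17}$\\
\hline
OS-II, bound~\eqref{eq:old} from~\cite{uoi} & $11.3\,k^{3/2}$ & $8.4\cdot10^6$ & $5.4\cdot10^8$\\
OS-II, Theorem~\ref{thm:sharp} & $5.66\,k^{3/2}$ & $4.2\cdot10^6$ & $2.7\cdot10^8$\\
Range centered at zero, $N+1$ moduli & $\ge0.088\,k^{3/2}$ & $\ge6.5\cdot10^4$ & $\ge4.1\cdot10^6$\\
Theorem~\ref{thm:main}, $\gamma=\lambda=5$ & $9.51\,k^{3/4}$ & $8.2\cdot10^3$ & $6.6\cdot10^4$\\
\hline
\end{tabular}
\end{table}

Relative to~\eqref{eq:old}, Theorem~\ref{thm:main} gains about $10$ bits at $k=2^{13}$ and $13$ bits at $k=2^{17}$.
For comparison, one more modulus gains at most $4$ bits.
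Centering is needed for the exponent $3/4$.
With $\hat z=0$ in Definition~\ref{def:scheme}, an error of at most $k/2$ forces $2^{\mu+\nu}\le\PP/k$, and the union bound in the proof of Theorem~\ref{thm:lower}(a) then gives an error of order at least $k\PP^{-1/2}$.

With mixing, the gain in the order of $k$ extends to every exponent distribution.
If $A$ and $B$ have no zero entries, then $\bar c_{ij}\ge k$.
The inequality of arithmetic and geometric means, together with $\|x\|_2^2\le\|x\|_1\|x\|_\infty$, gives
\[
T_{ij}\ge\sqrt{\frac{k}{32\PP}}\;\|a_i\|_2\|b_j\|_2 .
\]
For every such input, the last term in Theorem~\ref{thm:mix} is therefore at most $12\gamma^2k^{-3/4}T_{ij}$.

The results have several limitations.
For finite $\gamma$, an unsuccessful reconstruction changes $c''_{ij}$ by a multiple of $\PP$, and the algorithm does not detect it.
The choice $\gamma=\infty$ excludes this event and keeps a deterministic bound, but its probabilistic bound grows like $k$.
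The constant in Theorem~\ref{thm:mix} is large, so for $k\le2^{17}$ and vectors dominated by a few entries, the scaling of~\cite{kt} can give a smaller bound.
Like~\eqref{eq:old}, our bounds are expressed through row and column norms rather than through $|A||B|$.
Finally, Theorem~\ref{thm:lower} determines the exponents of $k$, but its constants are too small to be informative at practical sizes.
It does not cover schemes that reconstruct blocks of the inner sum separately or that round one operand after inspecting the other in full.

%====================
\section{Conclusion}
%====================

We have shown that, for $\PP\ge2^{14}k$, the $N+1$ INT8 products of the accurate Ozaki-II scheme suffice for a conversion error of order $k^{3/4}\PP^{-1/2}$ with high probability, in place of $k^{3/2}\PP^{-1/2}$.
For the unmodified scheme, the leading term of the known bound can essentially be halved, and in FP64 the resulting constant is optimal to within $0.03\%$.
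Among separate CRT schemes for real inputs, the exponent $3/4$ is optimal and requires randomization.
It remains to implement the centered scheme and to measure the cost of its stochastic conversion and exact reconstruction.

\end{document}
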